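# Many Short Chains Can Be Exponentially Faster Than One Long Chain in Score Climbing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Score climbing fits a variational approximation using Markov chains whose proposals come from that same approximation. A budget of $N$ proposals per iteration can be spent on one chain or divided among $N$ chains. We compare these choices from a cold start, where importance weights are exponentially large or unbounded.

For regular exponential families with $d$ parameters and bounded misspecification, parallel chains complete their burn-in in $\widetilde O(d/N+R)$ iterations, where $R$ is the initial distance. The single and sequential state estimators need $\Omega(d/\log N)$ and $\Omega(d/\log^2N)$ iterations, even on Gaussian targets and with any optimizer. On a target exponentially close to a Gaussian, the gap becomes exponential. Parallel chains converge with $d^{3/2}$ density evaluations, while one chain makes no appreciable progress in $\exp(d^{\Omega(1)})$ evaluations, for every budget and every step-size rule with values in $[0,1]$.

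## 1 INTRODUCTION

Let $\pi$ be a posterior distribution known up to normalization. Inclusive variational inference (VI) seeks the member $q_\lambda$ of a parametric family that minimizes $D_{\mathrm{KL}}(\pi\|q_\lambda)$. The negative gradient of this objective is the posterior mean of the score $s(\lambda;z)=\nabla_\lambda\log q_\lambda(z)$. Score climbing [Naesseth et al., 2020, Ou and Song, 2020] estimates it by Markov-chain Monte Carlo (MCMC), with $q_\lambda$ as the proposal.

Anonymous [2022] asked how a fixed number of proposals should be spent, and recommended one step on each of $N$ parallel chains. With a fixed kernel, this leaves each chain at least as far from stationarity as one chain run $N$ times longer. Their experiments nevertheless showed lower bias. They suggested that parallel chains improve the proposal faster, and that the better proposal compensates for the shorter runs.

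That explanation concerns the transient phase of the coupled system, which the available theory does not reach. Their variance comparison assumes stationarity. The rates of Kim et al. [2022] assume a bound $w^*$ on $\pi/q_\lambda$ that holds for all $\lambda$. Such a bound is at least exponential in the initial KL divergence, and it is infinite for two Gaussians that differ only in their means.

We analyze the coupled system directly, with no mixing assumption.

- ➤ Parallel chains reduce the gradient noise for every target, despite adaptation. This gives a cold-start guarantee with linear speedup in $N$ (**Section 3.2**).
- ➤ The one-chain estimators gain at most a polylogarithmic factor from their budget (**Section 3.3**).
- ➤ The advantage of parallel chains can be exponential in total work (**Section 3.4**).

## 2 BACKGROUND

### 2.1 SCORE CLIMBING AND ITS ESTIMATORS

Let $\Lambda\subset\mathbb R^d$ be closed and convex. Score climbing iterates

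$$\lambda_{t+1}=\operatorname{Proj}_\Lambda(\lambda_t+\gamma_tg_t).\tag{1}$$

Iteration $t$ draws $N$ independent proposals from $q_{\lambda_t}$ and uses the weight $w=\pi/q_{\lambda_t}$. An independent Metropolis–Hastings (IMH) step moves from $z$ to a proposal $y$ with probability $\min\{1,w(y)/w(z)\}$. Chains start from independent draws from $q_{\lambda_0}$ and are never restarted.

**Single State Estimator** One point is selected among the current state and the $N$ proposals, with probability proportional to $w$, and $g_t$ is its score. The Rao–Blackwellized version instead reports the weighted average of all $N+1$ scores.

**Sequential State Estimator** One chain takes $N$ IMH steps, and $g_t$ averages the scores along them.

**Parallel State Estimator** Each of $N$ chains takes one IMH step, from $z_t^i$ to $z_{t+1}^i$, and $g_t=\frac1N\sum_is(\lambda_t;z^i_{t+1})$.

### 2.2 ASSUMPTIONS

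**Assumption 1.** *The family is $q_\lambda(z)=h(z)\exp(\langle\lambda,\phi(z)\rangle-\Psi(\lambda))$. For some $L\ge1$, we have $L^{-1}I\preceq\nabla^2\Psi\preceq LI$ at all points within distance $1/L$ of $\Lambda$.*

**Assumption 2.** *There are $\lambda^\circ\in\Lambda$, numbers $b_0$ and $B\ge0$, and an exceptional set $\mathcal B$ such that $|\log(\pi/q_{\lambda^\circ})-b_0|\le B$ outside $\mathcal B$.*

Assumption 2 involves one unknown parameter only. The weights that the algorithm uses may be unbounded at every iteration.

Below, $c,C>0$ depend only on $L$, and $\widetilde O$ hides logarithmic factors.

## 3 THE ESTIMATORS FROM A COLD START

### 3.1 MOTIVATION AND OVERVIEW

Table 1: Cost of fitting the mean of $\mathcal N(m,I_d)$.

| Estimator | Iterations to halve a distance $R$, Gaussian target | Evaluations to converge, target of Theorem 3 |
|---|---|---|
| Single state | $\Omega(d/\log N)$ | $\exp(d^{\Omega(1)})$ |
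| Sequential state | $\Omega(d/\log^2N)$ | $\exp(d^{\Omega(1)})$ |
| Parallel state | $\widetilde O(d/N+R)$ and $\Omega(d/N)$ | at most $d^{3/2}$ |

Three observations lie behind Table 1.

❶ After an IMH step, the state weighs at least as much as the proposal. This pushes $\lambda$ in a useful direction long before any chain has mixed.

❷ Parallel states were drawn from outdated proposals, but a potential function bounds the cumulative effect of this lag.

❸ Far from the target, one chain accepts essentially only record weights, so most of its budget goes unused.

### 3.2 LINEAR SPEEDUP OF THE PARALLEL STATE ESTIMATOR

The chains interact through $\lambda_t$, so they are not independent. The factor $1/N$ survives nonetheless.

**Proposition 1.** *Under Assumption 1, run the parallel state estimator on any target with a constant step size $\gamma\le1/(2L)$. For $\delta\le1/2$, with probability at least $1-\delta$,*

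$$\frac1T\sum_{t<T}\frac{\|\lambda_{t+1}-\lambda_t\|^2}{\gamma^2}\le C\Big(\frac dN+1\Big)\log^2\frac{NTd}{\delta}.$$

*Proof.* Deferred to Appendix A.1.

**Theorem 1.** *Under Assumptions 1 and 2, let $R\ge\max\{1,\|\lambda_0-\lambda^\circ\|\}$ and $\varepsilon,\delta\in(0,1/2]$. Put*

$$\kappa=C\log\frac{NdR}{\varepsilon\delta},\qquad\tau=\kappa^2\Big(\frac dN+1\Big)+R.$$

*There is a deterministic schedule of step sizes in $(0,1]$, of length $T\le C\tau(\log R+1/\varepsilon)$, for which the parallel state estimator satisfies the following with probability at least $1-\delta$. If at most $c\varepsilon N/\tau$ chains ever draw a point of $\mathcal B$, then*

$$\|\lambda_T-\lambda^\circ\|^2\le\varepsilon+CB^2.$$

*In particular, if $\mathcal B=\emptyset$, then $D_{\mathrm{KL}}(\pi\|q_{\lambda_T})\le C(\varepsilon+B^2)$.*

*Proof.* Deferred to Appendix A.2.

For fixed $\varepsilon$ and $N\le d/R$, the total cost is $\widetilde O(d)$ density evaluations. Up to logarithms, no gradient-free algorithm does better. Indeed, one evaluation of $\exp(\langle m^\circ,z\rangle-\|z\|^2/2)$ reveals only one linear functional of the unknown mean $m^\circ$.

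### 3.3 LIMITS OF THE ONE-CHAIN ESTIMATORS

In the rest of this section, $q_m=\mathcal N(m,I_d)$, $\Lambda=\mathbb R^d$, and $d$ is sufficiently large. The score is $z-m$, so a step of size one moves $m$ all the way to the sample average.

**Theorem 2.** *Let $\pi=\mathcal N(m^\circ,I_d)$, $N\ge2$ and $R\ge2\log^{3/2}N$. Let $\mathcal H_T$ be the event that $\|m_t-m^\circ\|\le R/2$ for some $t\le T$.*

*(a) Let $m^\circ$ be uniform in the ball of radius $R$ about $m_0$. Replace (1) by any randomized rule that computes $m_{t+1}$ from the chain states visited so far. Then $\mathbb P(\mathcal H_T)\le1/4$ whenever $T\le cd/I_N$. Here $I_N$ equals $\log N$, $\log^2N$ and $N$ for the single, sequential and parallel state estimators, respectively.*

*(b) Let $\|m_0-m^\circ\|=R$. For the Rao–Blackwellized estimator and update (1), with any history-dependent $\gamma_t\in[0,1]$, we have $\mathbb P(\mathcal H_T)\le C(T+1)\log N/d$.*

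*Proof.* Deferred to Appendix A.3.

Part (a) covers momentum and Adam. With $R=N=\sqrt d$, parallel chains need $\widetilde O(\sqrt d)$ iterations and the alternatives need nearly $d$, at the same cost per iteration. Yet at the optimum of this problem, the sequential and parallel estimators have the same distribution. The gap comes entirely from the transient phase.

### 3.4 AN EXPONENTIAL SEPARATION

**Can smaller steps always rescue one long chain?** They cannot. Set

$$R=d^{0.45},\quad M=d^{0.52},\quad\nu=d^{-0.53},\quad H=d^{0.77},\quad J=\lceil d^{0.01}\rceil.$$

Define the *label* $j(z)$ as the largest $j\in\{0,\dots,J\}$ such that the fractional part of the first coordinate of $z$ is at most $\nu^j$. Let

$$\pi(z)\propto\exp\Big(-\tfrac12\|z\|^2+Hj(z)\mathbf 1_{\mathcal S}(z)\Big),\qquad\mathcal S=\{z:\|z\|^2\ge d+R^2-M\}.\tag{2}$$

This is a Gaussian with rare spikes far out in its tail.

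**Theorem 3.** *For the target (2), both $\pi(\mathcal S)$ and $D_{\mathrm{KL}}(\pi\|\mathcal N(0,I_d))$ are at most $\exp(-cd^{0.8})$. Start from $\|m_0\|=R$ and use update (1). Each of the following holds with probability $1-o(1)$ as $d\to\infty$.*

*(a) With $N=d$ and deterministic step sizes in $(0,1]$, the parallel state estimator reaches $D_{\mathrm{KL}}(\pi\|q_{m_T})=o(1)$ within $d^{3/2}$ density evaluations.*

*(b) Take the single or sequential state estimator with any $N$. Let $\gamma_t\in[0,1]$ depend arbitrarily on the target and on the history, including $g_t$. Throughout the first $\exp(cd^{0.01})$ evaluations, the chain stays in $\mathcal S$ and*

$$D_{\mathrm{KL}}(\pi\|q_{m_t})\ge(1-o(1))\,D_{\mathrm{KL}}(\pi\|q_{m_0}).$$

*Proof.* Deferred to Appendix A.4.

One chain can descend from a spike only after it has dragged $m_t$ toward itself, and this costs more progress than it gained. Parallel chains move the proposal past the spikes before more than a small fraction of them have met one.

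## 4 EXAMPLES

**Variational Families** Assumption 1 holds with $L=1$ for the Gaussian location family. It holds with a dimension-free $L$ for mean-field Gaussians with learned means and variances, when each coordinate's natural parameters lie in a fixed compact rectangle of their domain. The same is true of product Bernoulli families with bounded logits. In both cases $\nabla^2\Psi$ is block diagonal, with blocks drawn from a compact set of positive definite matrices.

**Correlated Targets** Fit $q_\lambda=\mathcal N(0,\operatorname{diag}(\lambda)^{-1})$ to $\pi=\mathcal N(0,P^{-1})$. Suppose that the coordinates of $\lambda$ and the eigenvalues of $P$ range over a fixed compact interval of positive numbers.

Take $\lambda^\circ=\operatorname{diag}P$, and let $P_{\rm off}$ be the off-diagonal part of $P$. By the Hanson–Wright inequality, with probability at least $1-\delta$ every draw satisfies $|z^\top P_{\rm off}z|\le C\kappa\|P_{\rm off}\|_F$. Moreover, $D_{\mathrm{KL}}(\pi\|q_\lambda)\asymp\|\lambda-\lambda^\circ\|^2+\|P_{\rm off}\|_F^2$. Theorem 1 therefore gives, with probability at least $1-2\delta$,

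$$D_{\mathrm{KL}}(\pi\|q_{\lambda_T})\le C\Big(\varepsilon+\kappa^2\min_{\lambda\in\Lambda}D_{\mathrm{KL}}(\pi\|q_\lambda)\Big).$$

## 5 RELATED WORKS

**Inclusive KL Minimization** The closest works are Anonymous [2022] and Kim et al. [2022]. They introduce the parallel scheme and argue for it through variance and mixing bounds. They do not give lower bounds on the convergence time of its competitors. For importance sampling estimators, Geffner and Domke [2021] and Daudel and Roueff [2024] found that gradients can point in a useful direction even when the weights degenerate.

**One Chain or Many** The debate goes back at least to Gelman and Rubin [1992] and Geyer [1992]. Craiu et al. [2009] study adaptation shared across chains. Pozza and Zanella [2024] limit the spectral-gap gains of multiproposal kernels, with the kernel held fixed. Aldous and Vazirani [1994] obtain exponential gains from particles that interact by resampling. Here the chains interact only through a fitted parameter.

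**Origins of the Techniques** The contrast between logarithmic and linear speedup is familiar for evolution strategies without and with recombination [Beyer, 2001]. Counting decision histories, as in Theorem 2(a), is an idea from that literature [Fournier and Teytaud, 2011]. Lemma 1 is a simple martingale version of sparse-sum bounds such as those of Adamczak et al. [2010]. The potential in Lemma 2 resembles the free energy of incremental EM [Neal and Hinton, 1998].

## 6 DISCUSSIONS

Our results confirm the mechanism proposed by Anonymous [2022]. Faster adaptation can outweigh shorter chains, by a factor of nearly $N$ on Gaussian targets and by an exponential factor in the worst case.

There are limitations. Under misspecification, Theorem 1 reaches an $O(B^2)$ neighborhood rather than the exact inclusive optimum, and its schedule uses bounds on $R$ and $B$. Assumption 2 must hold with a moderate $B$ across the region that the proposals traverse, which excludes many log-concave posteriors. The target in Theorem 3 is constructed for the purpose, and its exponents are not optimized. We do not know whether an exponential separation is possible for a log-concave target.

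# Appendix

## A PROOFS

### A.1 NOISE AND LAG

If $z$ is drawn from $q_\vartheta$, call $\xi=s(\vartheta;z)$ its *innovation*. Given the past, $\xi$ has mean zero. Assumption 1 gives

$$\log\mathbb E[e^{\langle v,\xi\rangle}\mid\text{past}]\le L\|v\|^2/2\qquad\text{for }\|v\|\le1/L.\tag{3}$$

**Lemma 1.** *Consider $n$ successive draws, and let $\kappa\ge\log(16nd/\delta)$. With probability at least $1-\delta/2$, for every $k$, every sum of $k$ distinct innovations has norm at most $C\kappa(\sqrt{dk}+k)$.*

*Proof.* By (3), $\mathbb E[e^{|\langle v,\xi\rangle|/L}\mid\text{past}]\le4$ for unit vectors $v$. Hence, except with probability $\delta/4$, all coordinates of all innovations are at most $L\kappa$ in absolute value.

Fix $k$ indices in chronological order. Let $S_l$ be the partial sums, and put $\zeta_l=\langle S_{l-1}/\|S_{l-1}\|,\xi_l\rangle$, with $\zeta_l=0$ if $S_{l-1}=0$. Then

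$$\mathbb P\Big(\sum_l|\zeta_l|>2L\kappa k\Big)\le(4e^{-2\kappa})^k.$$

Summing over at most $n^k$ index sets, and over $k$, gives at most $\delta/4$.

Expanding the squares shows that $S^*=\max_l\|S_l\|$ satisfies $S^{*2}\le\sum_l\|\xi_l\|^2+2S^*\sum_l|\zeta_l|$. Thus $S^*\le L\kappa\sqrt{dk}+4L\kappa k$. □

On this event, the average innovation $\bar\xi_t$ of the $N$ current states always satisfies

$$\|\bar\xi_t\|\le G:=C\kappa(\sqrt{d/N}+1).$$

Write $\Delta_t=\lambda_{t+1}-\lambda_t$ and $W_t=\langle\Delta_t,g_t\rangle$. The projection inequality gives $\|\Delta_t\|^2\le\gamma_tW_t$.

Let $\vartheta^i_t$ be the parameter from which $z^i_t$ was drawn. For $\mathcal K\subset\Lambda$, define the lag potential

$$\Phi_t=\frac1N\sum_i\Big[D_{\mathrm{KL}}(q_{\vartheta^i_t}\|q_{\lambda_t})-\inf_{\lambda\in\mathcal K}D_{\mathrm{KL}}(q_{\vartheta^i_t}\|q_\lambda)\Big].$$

**Lemma 2.** *Suppose $\lambda_r,\dots,\lambda_t\in\mathcal K$, and iterations $r,\dots,t-1$ use the step size $\gamma\le1/(2L)$. On the event of Lemma 1,*

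$$\sum_{n=r}^{t-1}W_n\le2\Phi_r+2\gamma G^2(t-r).$$

*Proof.* An acceptance resets a nonnegative summand of the potential to zero, so the MCMC step cannot increase it.

The map $\lambda\mapsto D_{\mathrm{KL}}(q_\vartheta\|q_\lambda)$ is $L$-smooth, with gradient $\nabla\Psi(\lambda)-\nabla\Psi(\vartheta)$. At $\lambda_n$, the average of these gradients over $\vartheta=\vartheta^i_{n+1}$ is $\bar\xi_{n+1}-g_n$. Therefore

$$\Phi_{n+1}\le\Phi_n+\langle\bar\xi_{n+1},\Delta_n\rangle-W_n+\tfrac L2\|\Delta_n\|^2.$$

The inner product is at most $\gamma G^2+W_n/4$, and the last term is at most $W_n/4$. Sum over $n$ and use $\Phi_t\ge0$. □

*Proof of **Proposition 1**.* Take $\mathcal K=\Lambda$ and $r=0$. Then $\Phi_0=0$, and $\|\Delta_n\|^2/\gamma^2\le W_n/\gamma$. □

### A.2 PROOF OF THEOREM 1

**Schedule** Let $\eta>0$ be a small constant depending only on $L$. In this subsection, $c$ and $C$ do not depend on $\eta$.

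Run one stage for each $\rho=R,R/2,R/4,\dots$ with $\rho\ge\rho_*:=\max\{\sqrt\varepsilon,B/\eta^2\}$. The stage uses

$$\beta=\eta\min\{1,\rho\},\qquad\gamma=\eta\beta\rho/\tau,$$

and lasts $\lceil\tau/(\eta\beta)^2\rceil$ iterations. The total length $T$ is as claimed, and $\gamma\le\eta^2$. Once $\eta$ is fixed, choose the constant in $\kappa$ so that $e^\kappa\ge16N(T+1)^2d/\delta$.

Put $f=\eta^4\varepsilon/\tau$. Call time $t$ *clean* if at most $fN$ chains have drawn a point of $\mathcal B$ before iteration $t$. Define

$$\sigma_t=\|\lambda_t-\lambda^\circ\|,\qquad F_t=D_{\mathrm{KL}}(q_{\lambda_t}\|q_{\lambda^\circ}),$$

$$a_t(z)=\langle\lambda^\circ-\lambda_t,s(\lambda_t;z)\rangle,\qquad A_t=\frac1N\sum_ia_t(z^i_t).$$

The exponential family structure gives

$$\log(q_{\lambda^\circ}/q_{\lambda_t})=a_t-F_t.\tag{4}$$

**Gain From One Transition** Fix a chain and an iteration $n$ with $\sigma_n\le3\rho/2$. Let $z,y,z'$ be the state, the proposal and the next state. Put

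$$Y=a_n(y),\qquad X=a_n(z)-Y,\qquad Q_n^i=a_n(z')-\beta a_n(z).$$

Then $Q^i_n=(1-\beta)Y+X\mathbf 1_{\rm reject}-\beta X$.

Rejection occurs when $\log w(z)-\log w(y)>\mathcal E$, where $\mathcal E$ is an independent standard exponential variable. If $z,y\notin\mathcal B$, then (4) shows that this difference is within $2B$ of $X$. In that case $Q^i_n\ge\widetilde Q^i_n$, where

$$\widetilde Q^i_n=(1-\beta)Y+V-2B\,\mathbf 1\{\mathcal E<2B\},\qquad V=\min\big\{X\mathbf 1\{X>\mathcal E+2B\}-\beta X,\ \rho\big\}.$$

We define $\widetilde Q^i_n$ by this formula whether or not $z,y\in\mathcal B$. We claim that

$$\mathbb E[V\mid X]\ge\beta\min\{|X|,\rho\}-2\sqrt\eta\,\beta\rho.\tag{5}$$

For $X\le0$, we have $V=\min\{\beta|X|,\rho\}$. For $0<X\le\sqrt\eta\rho$, we have $V\ge-\beta X$. Both cases give (5).

For $X>\sqrt\eta\rho$, put $p=\mathbb P(\mathcal E+2B<X\mid X)$. Since $B\le\eta^2\rho$, we have $p\ge1-e^{-X/2}$. It follows that $(1-p)X\le2p$ and, for small $\eta$, that $p\ge4\beta$. Hence

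$$\mathbb E[V\mid X]\ge p\big(\tfrac12\min\{X,\rho\}-2\beta\big)\ge\beta\min\{X,\rho\},$$

which proves (5).

Given the past, $Y$ has mean zero, variance at least $\sigma_n^2/L$, and fourth moment at most $C\sigma_n^4$. Apply the Paley–Zygmund inequality to the squared difference of two independent copies of $Y$. This gives $\mathbb P(|a-Y|\ge c\sigma_n)\ge c$ for every real $a$. Also $2B\,\mathbb P(\mathcal E<2B)\le4\eta\beta\rho$. So, whatever the current state,

$$\mathbb E[\widetilde Q^i_n\mid\text{past}]\ge\beta(c\sigma_n-C\sqrt\eta\rho).$$

We have $|\widetilde Q^i_n|\le|Y|+C\rho(1+\mathcal E)$, so $\widetilde Q^i_n$ is conditionally subexponential at scale $C\rho$. Apply the exponential supermartingale bound with parameter $\sqrt\eta\beta/\rho$, omitting the terms with $\sigma_n>3\rho/2$. Take a union bound over chains and intervals. With probability at least $1-\delta/2$,

$$\sum_{n=r}^{t-1}\widetilde Q^i_n\ge\beta\sum_{n=r}^{t-1}(c\sigma_n-C\sqrt\eta\rho)-\frac{\kappa\rho}{\sqrt\eta\beta}\tag{6}$$

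for every chain and every interval within a stage on which $\sigma_n\le3\rho/2$. The rest of the proof is deterministic, on this event and that of Lemma 1.

**Summing the Gains** Let $[r,t]$ lie in a stage, with $t$ clean and $\sigma_n\le3\rho/2$ on $[r,t]$. Suppose also that $\sigma_n\le3R/2$ at all earlier times.

Consider the chains that drew from $\mathcal B$ before iteration $t$. By Lemma 1 and the Lipschitz continuity of $\nabla\Psi$, their contribution to the average score has norm at most

$$C\kappa(\sqrt{fd/N}+f)+3LRf\le C\sqrt{f\tau}\le C\eta\beta.$$

They therefore contribute at least $-C\eta\beta\rho$ to $\bar Q_n=\frac1N\sum_iQ^i_n$. The other chains are at least half of the total and satisfy $Q^i_n\ge\widetilde Q^i_n$. So (6) holds for $\bar Q_n$, with new constants.

Put $P_n=\langle\lambda^\circ-\lambda_{n+1},g_n\rangle$. We have three relations:

$$P_n=\bar Q_n+\beta A_n-W_n,\qquad2\gamma P_n\le\sigma_n^2-\sigma_{n+1}^2,\qquad A_{n+1}\ge P_n+F_{n+1}-F_n.$$

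The first restates the definitions. The second is the projection inequality. The third follows from (4) and the concavity of $\lambda\mapsto\log q_\lambda(z)$.

Sum the first relation, and use the third to bound $\sum A_n$ from below. This gives

$$(1-\beta)\sum_{n=r}^{t-1}P_n+\beta(F_r-F_t)\ge\sum_{n=r}^{t-1}(\bar Q_n-W_n)-\beta(A_t-A_r).$$

Now apply the second relation, (6), and Lemma 2 with $\mathcal K=\{\lambda\in\Lambda:\|\lambda-\lambda^\circ\|\le3\rho/2\}$. Since $\gamma G^2\le C\eta\beta\rho$, for small $\eta$ we obtain

$$\frac{1-\beta}{2\gamma}(\sigma_r^2-\sigma_t^2)+\beta(F_r-F_t)\ge c_0\beta\sum_{n=r}^{t-1}\Big(\sigma_n-\frac\rho8\Big)-\frac{\kappa\rho}{\sqrt\eta\beta}-2\Phi_r-\beta(A_t-A_r),\tag{7}$$

where $c_0>0$ depends only on $L$.

Every average score has norm at most $G+3LR\le C\tau$. Hence $|A_n|\le C\tau\rho$ and $\|\Delta_n\|\le C\eta\rho$. Moreover, $\Phi_r\le9LR\rho$ and $F_r\le C\rho^2$. After multiplication by $\gamma$, each boundary term in (7) is at most $C\sqrt\eta\rho^2$. Thus, for small $\eta$,

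$$\sigma_t^2\le\sigma_r^2-\frac{2c_0\gamma\beta}{1-\beta}\sum_{n=r}^{t-1}\Big(\sigma_n-\frac\rho8\Big)+\frac{\rho^2}{100}.\tag{8}$$

**Each Stage Halves the Distance** Suppose a stage begins at $t_0$ with $\sigma_{t_0}\le\rho$. We show by induction that $\sigma_t\le5\rho/4$ at its clean times. If this holds before $t$, the bound on $\|\Delta_{t-1}\|$ gives $\sigma_t\le3\rho/2$, so (8) applies. There are two cases.

- Suppose $\sigma_n\le\rho/4$ for some $n\in[t_0,t]$, and take the last such $n$. Either $n=t$, or (8) applies with $r=n+1$ and $\sigma_r\le\rho/3$. Either way $\sigma_t\le\rho/2$.
- Otherwise, (8) with $r=t_0$ gives $\sigma_t^2\le1.01\rho^2-c_0\gamma\beta\rho(t-t_0)/4$.

This closes the induction. At the end of the stage, $\gamma\beta(t-t_0)\ge\rho/\eta$, so the second case is impossible for small $\eta$. The stage therefore ends with $\sigma_t\le\rho/2$. If $T$ is clean, then $\sigma_T\le\rho_*$, which is the first claim.

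**The KL Bound** Let $\mathcal B=\emptyset$ and $D=D_{\mathrm{KL}}(\pi\|q_{\lambda^\circ})$. Then

$$D\le\int\log(\pi/q_{\lambda^\circ})\,d(\pi-q_{\lambda^\circ})\le2B\|\pi-q_{\lambda^\circ}\|_{\rm TV}.$$

With Pinsker's inequality, this gives $D\le2\min\{B,B^2\}$.

The variational formula for KL and (3) give $\|\mathbb E_\pi s(\lambda^\circ;\cdot)\|\le D/x+Lx/2$ for $0<x\le1/L$. Optimizing over $x$ bounds this norm by $CB$. Finally,

$$D_{\mathrm{KL}}(\pi\|q_{\lambda_T})\le D+CB\sigma_T+L\sigma_T^2/2\le C(\varepsilon+B^2).\qquad\square$$

### A.3 PROOF OF THEOREM 2

Write the proposals of an iteration as $y_l=m_t+\xi_l$. Up to a common constant, their log weights are $\sigma\zeta_l$. Here $\sigma=\|m_t-m^\circ\|$, and the $\zeta_l$ are independent standard normals.

For $1\le k<N$ and $0\le a\le4/\sqrt{\log N}$,

$$\mathbb P\Big(\zeta_{k+1}+a\ge\max_{l\le k}\zeta_l\Big)\le\frac C{k+1}.\tag{9}$$

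To see this, note that the density of $\zeta_{k+1}+a$ is at most $C$ times the standard normal density below $a+\sqrt{2\log N}$. The remaining range has probability at most $1/N$.

**Lemma 3.** *If $\sigma\ge\log^{3/2}N$, then $N$ IMH steps from any state accept at most $C\log N$ proposals in expectation.*

*Proof.* The kernel satisfies $K(z,\cdot)\le\delta_z+\pi/w(z)$. Invariance of $\pi$ gives $K^n(z,\cdot)\le\delta_z+n\pi/w(z)$. Also $\pi(w\le v)\le v$ for every $v>0$.

Just after step $l$, the state has weight at least $w(y_l)$. So the state after step $k\ge l$ has weight below $N^{-3}w(y_l)$ with probability at most $N^{-2}$. A proposal whose weight ratio is below $1/N$ is accepted with probability at most $1/N$.

Hence, outside an event of probability $2/N$, acceptance at step $k+1$ requires $w(y_{k+1})\ge N^{-4}\max_{l\le k}w(y_l)$. Apply (9) and sum over $k$. □

**Part (a)** Fix the innovations and the optimizer's random seed, which are independent of $m^\circ$. Each iterate is then a function of the history of accept, reject or selection decisions. Any fixed set of $\mathcal M$ points comes within $R/2$ of $m^\circ$ with probability at most $\mathcal M2^{-d}$.

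The single state estimator has at most $(T+1)(N+1)^T$ histories of length at most $T$. The parallel state estimator has at most $(T+1)2^{NT}$.

For the sequential state estimator, use Lemma 3 and Markov's inequality. With probability at least $7/8$, at most $k=CT\log N$ acceptances occur before the earlier of time $T$ and the hitting time. The number of histories with at most $k$ acceptances is at most

$$(T+1)\sum_{l\le k}\binom{NT}l\le(T+1)N^k(1+1/N)^{NT}\le(T+1)N^ke^T.$$

In all three cases, $\mathcal M2^{-d}\le1/8$ when $T\le cd/I_N$.

**A Geometric Observation** Translate so that $m^\circ=0$. For any one-chain estimator under (1), let $x_t$ be the point of the segment $[m_t,z_t]$ nearest the origin. Put $\ell_t=\|x_t\|$, so that $\ell_t\le\|m_t\|$.

The gradient is a convex combination $\omega_0(z_t-m_t)+\sum_l\omega_l\xi_l$, and the next state is $z_t$ or a proposal. Write $x_{t+1}=(1-\theta)m_{t+1}+\theta z_{t+1}$. Since $\gamma_t\in[0,1]$,

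$$x_{t+1}=x+v,\qquad x\in[m_t,z_t],\qquad v=\sum_l\alpha_l\xi_l,\tag{10}$$

where $\alpha_l=(1-\theta)\gamma_t\omega_l+\theta\mathbf 1\{z_{t+1}=y_l\}$. In particular, $\alpha\ge0$ and $\|\alpha\|_1\le1$.

Let $Z$ be the largest norm of the projection of an $\xi_l$ onto $\operatorname{span}(m_t,z_t)$. Then

$$\ell_{t+1}\ge\|x\|-Z,\qquad\ell_{t+1}^2\ge\|x\|^2-2Z\|x\|\|\alpha\|_1+\|v\|^2.\tag{11}$$

**Part (b)** Suppose $\ell_t>R/2$. Let $k$ count the proposals whose weight is at least $1/N$ of the largest proposal weight. By (9), $\mathbb Ek\le C$. Splitting at $Z^2=8\log N$ and using $k\le N$ gives $\mathbb E[kZ^2]\le C\log N$.

The vector $\omega=(\omega_1,\dots,\omega_N)$ satisfies $\|\omega\|_1\le2\sqrt k\|\omega\|$. Hence $\|\alpha\|_1\le3\sqrt k\|\alpha\|$.

The weights and the selection depend on the innovations only through their projections onto $\operatorname{span}(m_t,z_t)$. Given these projections and the selection, $\alpha$ lies in a fixed space of dimension at most two. The orthogonal components of the innovations are still independent standard Gaussians. So $\|v\|^2\ge\frac d2\|\alpha\|^2$ throughout that space, except with probability $e^{-cd}$.

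Minimizing (11) over $\|\alpha\|$ gives

$$\ell_{t+1}^2\ge\ell_t^2(1-18kZ^2/d).$$

The positive part of the relative decrease of $\ell_t^2$ therefore has conditional mean at most $C\log N/d$. The same calculation applies to the decrease from $R^2$ to $\ell_0^2$. Reaching $\ell_t\le R/2$ requires these relative decreases to sum to at least $3/4$. Markov's inequality completes the proof. □

### A.4 PROOF OF THEOREM 3

The chi-square tail bound shows that $\mathcal S$ has standard Gaussian measure at most $\exp(-cd^{0.8})$. Since $JH=O(d^{0.78})$, the claims about $\pi(\mathcal S)$ and $D_{\mathrm{KL}}(\pi\|q_0)$ follow.

With $\bar z=\mathbb E_\pi z$, we have

$$D_{\mathrm{KL}}(\pi\|q_m)=D_{\mathrm{KL}}(\pi\|q_{\bar z})+\tfrac12\|m-\bar z\|^2.$$

Taking $m=0$ shows that the first term and $\|\bar z\|$ are exponentially small. It therefore suffices to track $\|m_t\|$.

Under every $q_m$, the fractional part of the first coordinate has density in $[0.99,1.01]$. This follows from the Fourier series of the wrapped normal distribution.

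**Part (a)** Use Appendix A.2 with

$$\lambda^\circ=0,\qquad B=0,\qquad\mathcal B=\mathcal S\cap\{j\ge1\},\qquad\varepsilon=\delta=1/\log d.$$

Here $\kappa,G=O(\log d)$, $\tau\sim R$, and $f\asymp1/(R\log d)$. The total cost is $O(d^{1.45}\log d)$. It remains to show that $T$ is clean with probability $1-o(1)$.

Let $t_*=d^{0.075}$. On the event of Appendix A.2, we claim that

$$\sigma_t^2\le R^2-2M\qquad\text{at every clean time }t\ge t_*.\tag{12}$$

After the first stage, $\sigma_t\le5R/8$. In the first stage, $\sigma_t\le R/2$ once some $\sigma_n\le R/4$. So we may assume that $t$ lies in the first stage and that $\sigma_n>R/4$ for all $n\le t$.

In this stage, $\beta$ and $\gamma$ are of constant order, $F_n=\sigma_n^2/2$, and $\Phi_0=0$. There is no projection, so $W_n=\gamma\|g_n\|^2$, and Lemma 2 gives $\|g_{t-1}\|^2\le2G^2t$. Since $A_t=-(1-\gamma)\langle m_t,g_{t-1}\rangle$, we get $|A_0|+|A_t|\le CRG\sqrt t$. Now (7) with $r=0$ yields

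$$R^2-\sigma_t^2\ge cRt-CR\sqrt t\log d\ge cd^{0.525}\ge2M,$$

which proves (12).

The expected number of draws in $\mathcal B$ before time $t_*$ is $O(N\nu t_*)=O(Nd^{-0.455})=o(fN)$. So there are at most $fN$ of them with probability $1-o(1)$.

A draw from $q_m$ with $\|m\|^2\le R^2-2M$ lands in $\mathcal S$ with probability at most $\exp(-cM^2/d)$. With probability $1-o(1)$, this never happens during the run. By induction on $t$ and (12), every time is then clean.

**Part (b): A Good Event** Consider the first $e^{cJ}$ draws, with $c$ small. With probability $1-o(1)$, all of the following hold.

1. Every innovation satisfies $|\|\xi\|^2-d|\le\sqrt{dJ}$, and distinct innovations satisfy $|\langle\xi,\xi'\rangle|\le\sqrt{dJ}$. At every iteration $Z\le\sqrt J$, and $\ell_0\ge R-\sqrt J$.
2. No transition ends at a candidate whose log weight is more than $J$ below that of another candidate in the same transition.
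3. Every block of consecutive proposals contains at most $CJ^2/\nu$ *weak records*. These are proposals whose label is at least every earlier label in the block.

Items 1 and 2 follow from Gaussian tail bounds, the transition rules and union bounds.

For item 3, note first that with high probability no label equals $J$. Fix a starting index and a level $j<J$. Given the past, a proposal with label at least $j$ has label greater than $j$ with probability at least $\nu/2$. So, except with probability $e^{-J}$, the block has at most $\lceil2J/\nu\rceil$ weak records at level $j$. Take a union bound over starting indices and levels.

By item 1, every proposal drawn from an $m_t$ with $\|m_t\|^2\ge R^2-M/2$ lies in $\mathcal S$. The initial state also lies in $\mathcal S$ with probability $1-o(1)$. It thus suffices to prove that $\ell_t^2\ge R^2-M/2$ throughout.

**The Final Descent** Suppose not, and let $t_1$ be the first time with $\ell_{t_1}^2<R^2-M/2$. Let $t_0-1$ be the last earlier time with $\ell_t^2\ge R^2-M/4$. By (11), $\ell_{t+1}\ge\ell_t-\sqrt J$, so $\ell_{t_0}^2\ge R^2-M/3$. Therefore $\ell_t^2$ falls by at least $M/6$ between $t_0$ and $t_1$, and it lies in $[R^2-M/2,R^2-M/4]$ for $t_0\le t<t_1$.

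Call an iteration *active* if it accepts a proposal. An inactive iteration only shortens the segment. It cannot decrease $\ell_t$, and it cannot increase $e_t:=\|m_t-x_t\|$.

Consider an active iteration $t\in[t_0,t_1)$ that accepts $k$ proposals, so that $\alpha$ has at most $k$ nonzero entries. By (11), $\|x\|\le2R$. Since $x_t$ is the nearest point of a convex set, $\|x\|^2\ge\ell_t^2+\|x-x_t\|^2$. Hence

$$\ell_t^2-\ell_{t+1}^2\le4R\sqrt J\,\|\alpha\|_1-\|v\|^2-\|x-x_t\|^2.\tag{13}$$

The right side is at most $4R\sqrt J$. If $k\le\frac14\sqrt{d/J}$, item 1 gives $\|v\|^2\ge\frac d2\|\alpha\|^2$, and the right side is at most $8R^2Jk/d$. Combining the two ranges of $k$,

$$\ell_t^2-\ell_{t+1}^2\le\min\big\{4R\sqrt J,\ 16RJk/\sqrt d\big\}.\tag{14}$$

**The Parameter Moves Little While a State Is Held** Inequality (13) also gives $\|v\|^2+\|x-x_t\|^2\le M$. Hence $\|x_{t+1}-x_t\|\le2\sqrt M$.

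Let $\xi$ be the innovation of the new state. Its coefficient in $v$ is at least $\theta$, so item 1 gives

$$\theta d-\sqrt{dJ}\le\langle\xi,v\rangle\le2\sqrt{dM}.$$

Thus $\theta\le3\sqrt{M/d}$, and

$$e_{t+1}=\frac\theta{1-\theta}\|m_t+\xi-x_{t+1}\|\le\frac{e_t}3+C\sqrt M.$$

Each iteration increases $\max\{\|m_t\|,\|z_t\|\}$ by at most $2\sqrt d$, so $e_{t_0}\le e^J$. After $J$ active iterations we therefore have $e_t\le C\sqrt M$.

Let $t_2$ be the time just after the first $J+1$ active iterations from $t_0$. By (14), those iterations decrease $\ell_t^2$ by only $O(RJ^{3/2})=o(M)$. In particular, $t_2<t_1$.

Take $t\in[t_2,t_1)$. Write $z_t=m_b+\xi$, where $b$ is the iteration that produced this state. The point $x_t$ lies on the segment of time $b+1$, so $\|x_t-x_{b+1}\|^2\le\ell_t^2-\ell_{b+1}^2\le M$. Hence

$$\|m_t-m_b\|\le e_t+\|x_t-x_{b+1}\|+\|x_{b+1}-x_b\|+e_b\le C\sqrt M.$$

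Also $\|m_t\|,\|m_b\|\le2R$. It follows that

$$|\langle m_t,z_t-m_t\rangle|=|\langle m_b,\xi\rangle+\langle m_t-m_b,\xi-m_t\rangle|=O(\sqrt{dM})=o(H).$$

Each proposal $y$ of iteration $t$ likewise satisfies $|\langle m_t,y-m_t\rangle|\le2R\sqrt J=o(H)$.

**Only Records Are Accepted** All these points lie in $\mathcal S$. There,

$$\log w(z)=Hj(z)-\langle m_t,z-m_t\rangle+\text{const}.$$

By item 2, every transition between $t_2$ and $t_1$ therefore ends at a candidate of maximal label. So every proposal accepted in this period is a weak record.

By item 3 and (14), the total decrease of $\ell_t^2$ from $t_0$ to $t_1$ is at most

$$o(M)+\frac{CRJ^3}{\nu\sqrt d}=o(M)+O(d^{0.51})=o(M).$$

This contradicts the required decrease of $M/6$. □
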